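\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{hyperref}

\newcommand{\abs}[1]{|#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vl}{\bm{\ell}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{An Optimal 2-opt Algorithm for Set Partition Optimization and the PLS-Completeness of 3-opt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition of $N$ numbers into two sets is locally $k$-optimal if no movement of at most $k$ elements reduces the absolute difference of the set sums. Gokcesu and Gokcesu showed how to find a locally 2-optimal partition in $O(N^2)$ time. We determine the complexity of this task for every fixed $k\geq2$. For $k=2$, we give an algorithm that takes $O(N\log N)$ time and $O(N)$ space on arbitrary real inputs, and we prove a matching $\Omega(N\log N)$ lower bound for algebraic computation trees. For every $k\geq3$, we prove that the task is PLS-complete, even for distinct positive integers. The hardness arises exactly when one-for-two and two-for-one exchanges are both allowed.
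\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Set Partition Problem}
The set partition problem asks us to divide $N$ numbers into two sets whose sums are as close as possible. It is NP-hard \cite{karp,garey}, so one often settles for a partition that cannot be improved by moving at most $k$ elements. We study the cost of finding such a partition, by any method, as a function of $N$ and $k$.

\subsection{Example Applications}
If the numbers are processing times, the problem is makespan minimization on two identical machines. The case $k=1$ is then the jump neighborhood, the case $k=2$ is the swap neighborhood \cite{schuurman}, and the general case is the $k$-swap neighborhood of \cite{rsv}. If the numbers are skill levels, the problem is the selection of fair teams \cite{hayes}. Team sizes are usually prescribed, and our results cover that variant as well.

\subsection{Existing Algorithms}
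Exact methods take exponential or pseudo-polynomial time \cite{horowitz,garey}. Heuristics such as set differencing \cite{kk} take $O(N\log N)$ time but need not be optimal.

The closest work is that of Gokcesu and Gokcesu. They find a locally 1-optimal partition in $O(N\log N)$ time \cite{gg1}, a swap-optimal partition with prescribed cardinalities in $O(N^2)$ time \cite{ggeq}, and a locally 2-optimal partition in $O(N^2)$ time and $O(N)$ space \cite{gg2}. We know of no earlier subquadratic algorithm for either of the last two tasks.

Other work counts the steps of iterative improvement. Brucker, Hurink and Werner prove an $O(N^2)$ bound for $k=1$ \cite{brucker}. Rohwedder, Safari and Vredeveld prove an $O(N^4)$ bound for $k=2$ on two machines, and construct an exponentially long improving sequence for $k\geq3$ \cite{rsv}. They also prove a polynomial smoothed bound for each fixed $k$ \cite{rsvsmooth}. These results leave open whether some algorithm always finds a locally 3-optimal partition in polynomial time.

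The usual evidence against such an algorithm is completeness for the class PLS of polynomial local search problems \cite{jpy}. Dumrauf, Monien and Tiemann prove PLS-completeness for multiprocessor scheduling, where the number of machines is not fixed, when a sufficiently large constant number of jobs may be reassigned \cite{dmt}. We know of no such result for two sets and any constant $k$.

\subsection{Contributions}
We improve the main result of \cite{gg2} and show that the improvement is the best possible in both running time and neighborhood size.
\begin{enumerate}
\item We find a locally 2-optimal partition in $O(N\log N)$ time and $O(N)$ space. The algorithm uses two sorts and $O(N)$ further operations. It accepts any starting partition and never returns a worse one (Theorems \ref{thm:time} and \ref{thm:opt}).
\item Every algebraic computation tree for this task has depth $\Omega(N\log N)$ (Theorem \ref{thm:lower}).
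\item For every fixed $k\geq3$, finding a locally $k$-optimal partition is PLS-complete (Theorem \ref{thm:pls}). It has no polynomial time algorithm unless all of PLS does.
\item We classify all bounded, downward closed neighborhoods defined by how many elements leave each set (Theorem \ref{thm:types}). The classification parallels that of Komusiewicz and Morawietz for weighted independent and dominating sets \cite{km}.
\end{enumerate}

\subsection{Organization}
The remaining sections have the following roles.
\begin{itemize}
\item Section \ref{sec:prob} defines the problem.
\item Section \ref{sec:method} gives the algorithm and its basic properties.
\item Section \ref{sec:analyses} proves its complexity, its correctness and the lower bound.
\item Section \ref{sec:hard} treats larger neighborhoods.
\item Section \ref{sec:disc} concludes.
\end{itemize}

\section{Locally $k$-Optimal Set Partition Problem}\label{sec:prob}
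The input is a list $\mathcal{X}=\{x_n\}_{n=1}^N$ of real numbers, possibly with repetitions. We describe a partition $\mathcal{X}_1,\mathcal{X}_2$ by a sign vector $s\in\{-1,+1\}^N$, where $s_n=+1$ means $x_n\in\mathcal{X}_1$. The difference of the set sums $S_1,S_2$ is
\begin{align}
D(s)=S_1-S_2=\sum_{n=1}^N s_nx_n,
\end{align}
and the objective is to minimize $\abs{D(s)}$.

A \emph{move} reverses the signs on an index set $F$. It is \emph{improving} if it strictly decreases $\abs{D}$. The move replaces $D$ by $D-2\delta$, where $\delta=\sum_{n\in F}s_nx_n$ is its \emph{transfer}. When $D\geq0$, it is therefore improving exactly when
\begin{align}\label{eq:improve}
0<\delta<D.
\end{align}
A \emph{swap} is a move of two elements with opposite signs.

\begin{definition}\label{def:opt}
A partition is locally $k$-optimal if it has no improving move of at most $k$ elements. It is swap-optimal if it has no improving swap.
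\end{definition}

For $k=2$, this is the notion studied in \cite{gg2}. We use two symmetries freely. Replacing $s$ by $-s$, or replacing one pair $(x_n,s_n)$ by $(-x_n,-s_n)$, changes neither $\abs{D}$ nor the collection of improving moves.

As in \cite{gg2}, our running times count arithmetic operations and comparisons at unit cost. Statements about PLS concern integers written in binary.

\section{Finding a Locally 2-Optimal Solution in Linearithmic Time}\label{sec:method}
Our algorithm maintains a family of partitions whose differences take both signs, and narrows the family until one of its two extreme members is locally optimal.

Consider sorted numbers $y_1\leq\dots\leq y_M$ with \emph{gaps} $g_i=y_{i+1}-y_i$. Cutting some of the gaps divides the positions $1,\dots,M$ into intervals, called \emph{blocks}. A \emph{state} consists of a set of cut gaps and a \emph{quota} $h_B\in\{0,\dots,\abs{B}\}$ for each block $B$. A sign vector \emph{conforms} to the state if it has exactly $h_B$ plus signs in each block $B$.

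The \emph{low vector} of a state puts these plus signs on the first $h_B$ positions of each block. The \emph{high vector} puts them on the last $h_B$ positions. Let $L$ and $U$ be the values of $D$ at the low and the high vector. Since the numbers are sorted, every conforming $s$ satisfies
\begin{align}\label{eq:range}
L\leq D(s)\leq U.
\end{align}

The algorithm receives $\mathcal{X}$ and any starting partition $s^0$. The absolute values and zeros in its first step come from \cite{ggeq,gg2}, where the gaps also appear in the analysis.
\begin{enumerate}
\item Replace $(x_n,s^0_n)$ by $(-x_n,-s^0_n)$ whenever $x_n<0$. Append $N$ zeros and give the $n$th of them the sign $-s^0_n$. There are now $M=2N$ numbers and $N$ plus signs.\label{step:pad}
\item Sort the numbers, with their signs, as $y_1\leq\dots\leq y_M$. Sort the gaps in nonincreasing order. Set $\Delta=\abs{D(s^0)}$ and cut every gap of size at least $\Delta$. Choose the quotas so that $s^0$ conforms.\label{step:sort}
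\item If $L\geq0$, select the low vector and go to Step \ref{step:final}. Otherwise, if $U\leq0$, select the high vector and go to Step \ref{step:final}.\label{step:early}
\item Cut the first uncut gap in the sorted order, and let $g$ be its size. This divides a block with quota $h$ into a left block $B'$ and a right block $B''$. Set
\begin{align*}
t_{\min}=\max(0,h-\abs{B'}),\quad t_{\max}=\min(h,\abs{B''}).
\end{align*}
For $t_{\min}\leq t\leq t_{\max}$, let \emph{state $t$} give the quota $h-t$ to $B'$ and $t$ to $B''$, keeping all other quotas. Write $L(t)$ and $U(t)$ for its low and high values.\label{step:cut}
\item If $L(t_{\max})<0$, set $t=t_{\max}$. Otherwise, find by bisection a $t$ with $L(t)<0\leq L(t+1)$.\label{step:search}
\item If $U(t)>0$, adopt state $t$ and return to Step \ref{step:cut}.\label{step:loop}
\item If $-U(t)\leq L(t+1)$, select the high vector of state $t$. Otherwise, select the low vector of state $t+1$.\label{step:stop}
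\item Put the selected vector back in input order, discard the appended zeros, and reverse the signs at the indices whose inputs were negative. Return the result.\label{step:final}
\end{enumerate}

\begin{proposition}\label{prop:stop}
Suppose that every cut gap of a state has size at least $\theta$. If $0\leq L\leq\theta$, the low vector is swap-optimal. If $-\theta\leq U\leq0$, the high vector is swap-optimal.
\begin{proof}
Let $s$ be the low vector, with $0\leq L\leq\theta$. By \eqref{eq:improve}, an improving swap needs $s_i=+1$, $s_j=-1$ and $0<y_i-y_j<L$. In particular $j<i$. Within a block, all plus signs precede all minus signs, so a cut gap separates $j$ from $i$. Hence $y_i-y_j\geq\theta\geq L$, a contradiction.

The negative of the high vector is the low vector for the quotas $\abs{B}-h_B$, and its difference is $-U$. The second claim thus follows from the first.
\end{proof}
\end{proposition}

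\begin{lemma}\label{lem:split}
In Step \ref{step:cut}, let $L$ and $U$ be the values before the cut. Then $L(t_{\min})=L$, $U(t_{\max})=U$, and
\begin{align}\label{eq:overlap}
L(t+1)\leq U(t)+2g\quad\text{for } t_{\min}\leq t<t_{\max}.
\end{align}
\begin{proof}
The old low vector fills $B'$ before $B''$, so it is the low vector of state $t_{\min}$. Likewise, the old high vector is the high vector of state $t_{\max}$.

If $t<t_{\max}$, then $h-t\geq1$ and $t<\abs{B''}$. Some $s$ conforming to state $t$ therefore has a plus sign at the last position of $B'$ and a minus sign at the first position of $B''$. Swapping these two signs gives a vector $s'$ that conforms to state $t+1$. By \eqref{eq:range},
\begin{align*}
L(t+1)\leq D(s')=D(s)+2g\leq U(t)+2g,
\end{align*}
as required.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:select}
The algorithm is well defined and executes Step \ref{step:cut} at most $M-1$ times. The selected vector is swap-optimal for $y_1,\dots,y_M$, satisfies $\abs{D}\leq\Delta$, and has as many plus signs as the starting vector in Step \ref{step:sort}.
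\begin{proof}
The sum of the quotas never changes, which gives the last claim. In Step \ref{step:early}, we have $L\leq\Delta$ and $U\geq-\Delta$ by \eqref{eq:range}. If a vector is selected there, Proposition \ref{prop:stop} applies with $\theta=\Delta$.

Otherwise, we show that $L<0<U$ whenever Step \ref{step:cut} is entered. This holds the first time. When it holds, an uncut gap exists, since $L=U$ if all blocks are singletons. Lemma \ref{lem:split} gives $L(t_{\min})<0$. If $L(t_{\max})\geq0$, the bisection starts from $(t_{\min},t_{\max})$ and maintains a pair $t_1<t_2$ with $L(t_1)<0\leq L(t_2)$ until the two are consecutive. In either case Step \ref{step:search} yields $L(t)<0$, so Step \ref{step:loop} preserves the invariant.

Each round cuts a new gap, so Step \ref{step:stop} is reached within $M-1$ rounds. There $U(t)\leq0$. Since $U(t_{\max})=U>0$, we have $t<t_{\max}$, and hence $L(t+1)\geq0$. By \eqref{eq:overlap}, the nonnegative numbers $-U(t)$ and $L(t+1)$ sum to at most $2g$. The selected vector thus has $\abs{D}\leq g<\Delta$. Every cut gap has size at least $g$, so Proposition \ref{prop:stop} applies with $\theta=g$.
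\end{proof}
\end{lemma}

\section{Analyses of the Algorithm and Its Optimality}\label{sec:analyses}
We establish three facts in turn:
\begin{enumerate}
\item the algorithm takes $O(N\log N)$ time and $O(N)$ space;
\item its output is locally 2-optimal;
\item its running time is asymptotically optimal.
\end{enumerate}

\begin{theorem}\label{thm:time}
The algorithm sorts two lists of at most $2N$ numbers and performs $O(N)$ further operations. In particular, it runs in $O(N\log N)$ time and $O(N)$ space.
\begin{proof}
Compute the prefix sums of $y$ once. The contribution of a block to $L$ or $U$ is then available in $O(1)$ time from its endpoints and quota. We store each quota at the left endpoint of its block and maintain the totals $L$ and $U$.

When a gap is cut in Step \ref{step:cut}, its block is delimited by the nearest gaps on either side that precede it in the sorted order, or by the ends of the list. Two passes with a stack find these delimiters for all gaps in $O(M)$ time. Each requested value $L(t)$ or $U(t)$ therefore costs $O(1)$ time. Only the selected sign vector is ever written out.

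It remains to count the bisection steps. Put $\nu=\min(\abs{B'},\abs{B''})$. Since $t_{\max}-t_{\min}\leq\nu$, a round costs $O(1+\log_2\nu)$. Moreover,
\begin{align*}
\nu\leq\frac{2\abs{B'}\abs{B''}}{\abs{B'}+\abs{B''}}.
\end{align*}
Thus $\log_2\nu$ is at most $1$ plus the change of $\Psi=\sum_B\log_2\abs{B}$ in that round. We always have $0\leq\Psi\leq M$, and there are fewer than $M$ rounds. The terms $\log_2\nu$ hence sum to at most $2M$. All arrays have length $O(M)$, and $M=2N$.
\end{proof}
\end{theorem}

\begin{theorem}\label{thm:opt}
For all real inputs and every starting partition $s^0$, the output $s$ is locally 2-optimal and satisfies $\abs{D(s)}\leq\abs{D(s^0)}$.
\begin{proof}
The inequality follows from Lemma \ref{lem:select}. By the symmetries, assume that all inputs are nonnegative and that $D>0$. The selected vector is swap-optimal and has $N$ plus signs.

Suppose that a move of at most two original elements is improving. It is not a swap, so by \eqref{eq:improve} all its elements have plus signs, and one of them satisfies $0<x_n<D$. As $x_n$ carries one of the $N$ plus signs, some appended zero has a minus sign. Swapping $x_n$ with that zero is improving, a contradiction.
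\end{proof}
\end{theorem}

Lemma \ref{lem:select} does not use the absolute values or the zeros. Omitting them also improves the quadratic bound of \cite{ggeq}.

\begin{corollary}\label{cor:card}
A swap-optimal partition with any prescribed cardinalities can be found in $O(N\log N)$ time and $O(N)$ space.
\end{corollary}

For the lower bound, we model an algorithm on $N$ real inputs as an algebraic computation tree. Its nodes perform $+,-,\times,\div$, square roots and sign tests, and each leaf names a partition. Our algorithm fits this model. There are only $2^N$ outputs, so counting them gives only a linear bound. We use instead the theorem of Ben-Or \cite{benor}: a tree that decides membership in a set $W\subseteq\mathbb{R}^n$ with $\kappa$ connected components has depth at least $C_1\log\kappa-C_2n$, for absolute constants $C_1,C_2>0$.

\begin{theorem}\label{thm:lower}
An algebraic computation tree that returns a locally 2-optimal partition for every input in $\mathbb{R}^N$ has depth $\Omega(N\log N)$.
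\begin{proof}
Let the depth be $T$ and put $m=\lfloor(N-1)/2\rfloor$. Fix $x_{2m+1}=1$, and fix $x_N=0$ if $N$ is even. By negating leaf labels, assume that every output has $s_{2m+1}=+1$. Let $Z\subset\mathbb{R}^{2m}$ consist of the $(2m)!/2^m$ rearrangements of
\begin{align*}
(4,4,4^2,4^2,\dots,4^m,4^m).
\end{align*}

For an input from $Z$, the output separates the two copies of every power. Otherwise, let $4^t$ be the largest power whose copies have the same sign $\sigma$. Then
\begin{align*}
\sigma D\geq2\cdot4^t-2\sum_{i=1}^{t-1}4^i-1>4^t,
\end{align*}
and moving one copy is improving. Consequently the output has $D=1$ on all of $Z$.

Some vector $s^*$ is returned for at least $\abs{Z}/2^N$ points of $Z$. Let $W\subseteq\mathbb{R}^{2m}$ be the set of all inputs for which the tree returns $s^*$ and $D(s^*)>0$. Membership in $W$ can be decided in depth $T+O(N)$.

Take $i,j\leq2m$ with $s^*_i=+1$ and $s^*_j=-1$. By local optimality and \eqref{eq:improve}, every point of $W$ satisfies
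\begin{align*}
x_i>x_j\iff x_i-x_j\geq D(s^*).
\end{align*}
The left condition is open and the right one is closed, since $D(s^*)$ is continuous in the input. The truth value of $x_i>x_j$ is therefore constant on each component of $W$.

These truth values determine a point of $Z\cap W$. Indeed, $x_i=4^t$ exactly when $x_i>x_j$ for $t-1$ of the indices $j$, and $x_j=4^t$ exactly when $x_i>x_j$ for $m-t$ of the indices $i$. So $W$ has at least $(2m)!/2^{m+N}$ components, and Ben-Or's theorem gives $T=\Omega(N\log N)$.
\end{proof}
\end{theorem}

\section{Hardness of Finding a Locally 3-Optimal Solution}\label{sec:hard}
A local search problem is in PLS if one can produce a solution, evaluate a solution, and find a better neighbor when one exists, all in polynomial time. A PLS-reduction maps instances forward and solutions backward in polynomial time, so that local optima map to local optima \cite{jpy}.

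We use the following theorem of Els\"asser and Tscheuschner \cite[Theorem 2]{et}. Given a graph of maximum degree five with positive integer edge weights, it is PLS-complete to find a \emph{locally maximal cut}, that is, a cut whose weight cannot be increased by moving one vertex. Our reduction passes through an intermediate problem.

\begin{definition}\label{def:system}
A switch system has $d$ coordinates with positive integer weights $\lambda_j$, an offset $\vb\in\{-5,\dots,5\}^d$, and $m$ switches. Switch $i$ has a vector $\va_i\in\{-1,0,1\}^d$ and an integer cost $c_i$. Write $\norm{\vq}_\lambda=\sum_j\lambda_j\abs{q_j}$. A setting $z\in\{0,1\}^m$ has the load and the energy
\begin{align*}
\vl(z)=\vb+\sum_iz_i\va_i,\qquad \Phi(z)=\sum_ic_iz_i+\norm{\vl(z)}_\lambda.
\end{align*}
A setting $z$ is stable if $\Phi(z')\geq\Phi(z)$ for every $z'$ with
\begin{align}\label{eq:adjacent}
\norm{z-z'}_1+\norm{\vl(z)-\vl(z')}_1\leq3.
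\end{align}
\end{definition}

We say that switch $i$ is \emph{on} if $z_i=1$. We first encode a switch system by numbers, using one digit per coordinate as in the classical NP-hardness proof \cite{karp}. Filler elements force every digit to balance even at a local optimum, and their low order parts account for the term $\norm{\vl}_\lambda$.

\begin{lemma}\label{lem:numbers}
Finding a stable setting of a switch system PLS-reduces to finding a locally 3-optimal partition of integers.
\begin{proof}
Put $\rho=m+5$, so that $\abs{\ell_j(z)}\leq\rho$ for all $j$ and $z$. Define
\begin{align*}
R_j&=3\rho+2b_j+\sum_ia_{ij}\in[\rho,5\rho],\\
C&=\sum_i\abs{c_i}+\sum_j\lambda_j(3\rho+R_j),\qquad Q=C+27\rho.
\end{align*}
The partition instance consists of
\begin{itemize}
\item one \emph{anchor} $Q$;
\item the number $c_i+\sum_{j=1}^da_{ij}Q^{j+1}$ for each switch $i$;
\item $3\rho$ \emph{upper fillers} $Q^{j+1}+\lambda_j$ and $R_j$ \emph{lower fillers} $Q^{j+1}-\lambda_j$ for each $j=1,\dots,d$.
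\end{itemize}
Its size is polynomial. Given a partition, normalize it so that the anchor has a plus sign, and set $z_i=1$ exactly when the number of switch $i$ has a plus sign.

For coordinate $j$, let $\alpha_j$ count the upper fillers with a plus sign, and let $\beta_j$ count the lower fillers with a minus sign. The coefficient of $Q^{j+1}$ in $D$ is
\begin{align*}
\sum_ia_{ij}(2z_i-1)+(2\alpha_j-3\rho)+(R_j-2\beta_j)=2r_j,
\end{align*}
where $r_j=\ell_j(z)+\alpha_j-\beta_j$ and $\abs{r_j}\leq6\rho$. Collecting the remaining terms gives
\begin{align}
D&=Q+\eta+2\sum_jr_jQ^{j+1},\label{eq:digits}\\
\eta&=\eta_0+2\sum_ic_iz_i+2\sum_j\lambda_j(\alpha_j+\beta_j).\label{eq:eta}
\end{align}
Here $\eta_0$ does not depend on the partition. Also $\abs{\eta}\leq C$, because $\eta$ is a signed sum of the low order parts $c_i$ and $\pm\lambda_j$.

Now let the partition be locally 3-optimal. We show that $z$ is stable.

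\emph{All $r_j$ vanish.} Otherwise, take the largest $j$ with $r_j\neq0$. By \eqref{eq:digits}, every normalized partition whose values $r_{j+1},\dots,r_d$ vanish satisfies
\begin{align}\label{eq:tail}
\abs{D-2r_jQ^{j+1}}\leq2Q+24\rho Q^j<Q^{j+1}.
\end{align}
If $r_j>0$, some filler of coordinate $j$ has a plus sign, since otherwise $r_j=\ell_j-R_j\leq0$. If $r_j<0$, some such filler has a minus sign, since otherwise $r_j=\ell_j+3\rho>0$. Moving this filler lowers $\abs{r_j}$ by one and changes no other $r_{j'}$. With $r_j$ denoting the old value, \eqref{eq:tail} shows that $\abs{D}$ is above $(2\abs{r_j}-1)Q^{j+1}$ before the move and below it afterwards. This contradicts local optimality.

\emph{The difference measures the energy.} On normalized partitions with all $r_j=0$, we have $\abs{D}=Q+\eta$, because $Q>C$. If $\alpha_j$ and $\beta_j$ were both positive, a swap would lower both by one. It would preserve $r_j$ and lower $\eta$ by $4\lambda_j$. Since $\beta_j-\alpha_j=\ell_j(z)$, it follows that
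\begin{align}\label{eq:canon}
\alpha_j=\max(-\ell_j(z),0),\quad\beta_j=\max(\ell_j(z),0).
\end{align}
By \eqref{eq:eta}, $\abs{D}=Q+\eta_0+2\Phi(z)$.

\emph{The setting is stable.} Let $z'$ satisfy \eqref{eq:adjacent}. Move the numbers of the switches on which $z$ and $z'$ differ. Then move fillers so that \eqref{eq:canon} holds for $z'$. There are enough fillers, as each kind has at least $\rho$ copies, and exactly $\abs{\ell_j(z)-\ell_j(z')}$ of them need to move in coordinate $j$. In total, at most three elements move. The new partition has all $r_j=0$ and $\abs{D}=Q+\eta_0+2\Phi(z')$. Local optimality gives $\Phi(z')\geq\Phi(z)$.
\end{proof}
\end{lemma}

Next we encode cuts. Moving a vertex affects up to five edges, which is more than \eqref{eq:adjacent} permits, so we spread the work over several steps. A \emph{probe} collects the gains one edge at a time. The vertex then moves, and a \emph{cleaner} pays the losses one coordinate at a time. All probes visit edges in one global order. This is the familiar resource ordering rule for avoiding deadlock, and it keeps probes from blocking one another.

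\begin{lemma}\label{lem:cut}
Finding a locally maximal cut in a graph of maximum degree five PLS-reduces to finding a stable setting of a switch system.
\begin{proof}
Let the graph be $(V,E)$, with weights $w_e$. Fix a total order on $E$, and let $E_u$ be the set of edges at $u$. We write a cut as $\chi\in\{0,1\}^V$.

A \emph{pattern} is a triple $\gamma=(u,\tau,P)$ with $u\in V$, $\tau\in\{0,1\}$, $P\subseteq E_u$ and $w(P)>w(E_u\setminus P)$. There are at most $64\abs{V}$ patterns. Let $V_\gamma$ be the set of endpoints of the edges in $P$. It contains $u$ and has at most six elements. Put
\begin{align*}
\sigma_\gamma=1-2\tau,\qquad\mu_\gamma(\chi)=\abs{\{v\in V_\gamma:\chi_v\neq\tau\}}.
\end{align*}
We say that $\chi$ \emph{matches} $\gamma$ if $\mu_\gamma(\chi)=0$. If moving $u$ increases the cut weight, then $\chi$ matches the pattern formed by $u$, $\chi_u$ and the uncut edges at $u$. Thus a cut that matches no pattern is locally maximal.

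The system has one coordinate for each edge and one for each pattern. Let $d$ be their total number, and let $\one_j$ be the unit vector of coordinate $j$. The weights and offsets are
\begin{align*}
\lambda_e&=8d\,w_e,& b_e&=-1,\\
\lambda_\gamma&=6,& b_\gamma&=\tau\abs{V_\gamma}-1.
\end{align*}
There are three kinds of switches.

\emph{Vertices.} The switch of $v\in V$ has cost $0$, and its value is $\chi_v$. Its vector $\va_v$ has the entry $1$ at each edge in $E_v$, the entry $\sigma_\gamma$ at each pattern with $v\in V_\gamma$, and zeros elsewhere. The offset and the vertex switches together contribute $\chi_v+\chi_{v'}-1$ to the load of an edge $\{v,v'\}$, and $\mu_\gamma(\chi)-1$ to the load of a pattern $\gamma$.

\emph{Probes.} Let $\gamma=(u,\tau,P)$, and list $P$ as $e_1<\dots<e_{\abs{P}}$. For $t=0,\dots,\abs{P}$, the probe $(\gamma,t)$ has the vector
\begin{align*}
\vp_{\gamma,t}=\one_\gamma+\sigma_\gamma\sum_{i=1}^t\one_{e_i}
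\end{align*}
and the cost $\norm{\vp_{\gamma,t}}_\lambda-t-1$.

\emph{Cleaners.} Consider all the vectors
\begin{align}\label{eq:seeds}
\vp_{\gamma,t}-\one_\gamma\qquad\text{and}\qquad\vq_\gamma=\vp_{\gamma,\abs{P}}-\sigma_\gamma\va_u.
\end{align}
They lie in $\{-1,0,1\}^d$, because the two terms of $\vq_\gamma$ cancel on $P$ and at $\gamma$. The edges on which $\vq_\gamma$ is nonzero are exactly those in $E_u\setminus P$. To \emph{truncate} a nonzero vector is to replace its last nonzero entry by zero. There is one cleaner for each nonzero $\vq$ obtained from a vector in \eqref{eq:seeds} by zero or more truncations. It has the vector $\vq$ and the cost $\norm{\vq}_\lambda+\norm{\vq}_1$. Turning on the cleaner of the zero vector will mean doing nothing, which agrees with this cost formula.

The construction takes polynomial time. Let $z$ be stable, and let $\chi$ be the cut given by its vertex switches. We prove three claims. Each change considered below either toggles at most two switches and alters the load by one unit, or toggles at most three switches and preserves the load. Each therefore satisfies \eqref{eq:adjacent}.

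\emph{No cleaner is on.} Otherwise, among the cleaners that are on, take one whose vector $\vq$ has the fewest nonzero entries. The cleaner of its truncation is not on. Replace the former by the latter. If $j$ is the truncated coordinate, the switch costs fall by $\lambda_j+1$, while $\norm{\vl}_\lambda$ rises by at most $\lambda_j$. The energy falls, a contradiction.

\emph{No probe is on.} Define the \emph{front} of the probe $(\gamma,t)$ to be $e_{t+1}$ if $t<\abs{P}$, and $\infty$ otherwise. Every edge on which the vector of a probe is nonzero precedes its front. Suppose that some probe is on, and choose such a probe $(\gamma,t)$ with the largest front. There are three cases.
\begin{enumerate}
\item The cut does not match $\gamma$. The load $\ell_\gamma$ equals $\mu_\gamma(\chi)-1$ plus the number of probes of $\gamma$ that are on, so $\ell_\gamma\geq1$. Replace the probe by the cleaner of $\vp_{\gamma,t}-\one_\gamma$. The switch costs change by $2t-5$. The load $\ell_\gamma$ falls by one, so $\norm{\vl}_\lambda$ falls by $6$. The energy changes by $2t-11<0$, since $t\leq5$.
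\item The cut matches $\gamma$ and $t<\abs{P}$. Put $e=e_{t+1}$. By the choice of the front, no probe that is on has a nonzero entry at $e$. Hence $(\gamma,t+1)$ is off and $\ell_e=2\tau-1=-\sigma_\gamma$. Replace $(\gamma,t)$ by $(\gamma,t+1)$. The switch costs rise by $\lambda_e-1$, and $\ell_e$ becomes zero. The energy falls by one.
\item The cut matches $\gamma$ and $t=\abs{P}$. Since $\chi_u=\tau$, toggling the switch of $u$ adds $\sigma_\gamma\va_u$ to the load. Toggle it, turn the probe off, and turn on the cleaner of $\vq_\gamma$. By \eqref{eq:seeds}, the load is unchanged. The cleaner costs at most $8d\,w(E_u\setminus P)+7d$. The probe costs $8d\,w(P)+5-\abs{P}\geq8d\,w(P)$. As $w(P)\geq w(E_u\setminus P)+1$, the energy falls by at least $d$.
\end{enumerate}
Every case contradicts stability.

\emph{No pattern is matched.} If $\chi$ matched $\gamma$, the first two claims would give $\ell_\gamma=-1$. Turning on $(\gamma,0)$ would add $5$ to the switch costs and remove $6$ from $\norm{\vl}_\lambda$, again a contradiction.

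Hence $\chi$ is locally maximal.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:pls}
For every fixed $k\geq3$, finding a locally $k$-optimal partition is PLS-complete, even for distinct positive integers. The same holds for makespan minimization on two identical machines under the $k$-swap neighborhood.
\begin{proof}
A partition has $O(N^k)$ neighbors, so the problem is in PLS. A locally $k$-optimal partition is locally 3-optimal. Hardness for integers therefore follows from \cite{et} and Lemmas \ref{lem:numbers} and \ref{lem:cut}.

By symmetry, we may replace the integers by their absolute values. Then replace $x_n$ by $N^2x_n+n$, where $N\geq2$. The new numbers are positive and distinct. For each partition, the new absolute difference is within $N(N+1)/2<N^2$ of $N^2\abs{D}$. An improving move on the old numbers lowers $\abs{D}$ by at least $2$, because the parity of $D$ is fixed. It thus remains improving, and every new local optimum is an old one.

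Finally, the makespan on two machines is $(\sum_nx_n+\abs{D})/2$, so the two problems have the same improving moves.
\end{proof}
\end{theorem}

The neighborhood in Corollary \ref{cor:card} meets the same barrier.

\begin{corollary}
It is PLS-complete to find an equal cardinality partition that cannot be improved by one swap or by two simultaneous swaps.
\begin{proof}
Membership is clear. Append $N$ zeros to $N$ positive integers, and take an equal cardinality partition. Suppose that a move of at most three original elements is improving. If they all lie in one set, then moving just one of them is improving by \eqref{eq:improve}. We may thus assume that the two sets contribute $1$ and $0$, $1$ and $1$, or $2$ and $1$ elements. Whenever one set contains an original element, the other contains a zero. Adding a zero to the move if necessary makes it one swap or two, with the same transfer. So each local optimum restricts to a locally 3-optimal partition, and Theorem \ref{thm:pls} applies.
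\end{proof}
\end{corollary}

We finish by identifying the moves that cause the hardness. For positive inputs, a move has \emph{type} $(p,q)$ if $p$ elements leave the heavier set and $q$ leave the lighter set. Fix a finite nonempty set $\mathcal{T}$ of types that is closed under decreasing either entry, and let $k$ be the largest value of $p+q$ in it. The proof below extends the counting of sign changes and the rank potential used for $k\leq2$ in \cite{brucker,rsv}.

\begin{theorem}\label{thm:types}
If $\mathcal{T}$ contains both $(1,2)$ and $(2,1)$, finding a partition with no improving move of a type in $\mathcal{T}$ is PLS-complete. Otherwise it takes polynomial time: from any start, repeatedly making an allowed improving move with the fewest elements ends after $O(N^{k+2})$ moves.
\begin{proof}
An improving move has $p\geq1$. If one of type $(p,0)$ exists, so does one of type $(1,0)$. In the first case, every local optimum is therefore locally 3-optimal, and Theorem \ref{thm:pls} applies.

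For the second case, name the sets before each move so that $D>0$. Let $\Theta$ be the set of signed sums of at most $k$ inputs, so that $\abs{\Theta}=O(N^k)$. Call a move \emph{quiet} if it leaves $\Theta\cap(0,\abs{D})$ unchanged. At most $\abs{\Theta}$ moves are not quiet. It suffices to show that a run of consecutive quiet moves has length $O(N^2)$.

An improving move with $\delta\geq D/2$ leaves the absolute difference $2\delta-D<\delta$, so it is not quiet. The same set is thus heavier throughout a run. Call an element \emph{small} if it is less than $D$. The collection of small elements is also fixed throughout a run. Rank the elements from $1$ to $N$ in nondecreasing order.

Suppose that $(1,2)\notin\mathcal{T}$. Then every move has $q\leq1$. Consider the sum of $N+\operatorname{rank}(x)$ over the lighter set. It increases when $q=0$. It increases under type $(1,1)$, since the lighter set receives the larger element. When $p\geq2$, it gains more than $2N$ and loses at most $2N$. As it lies between $0$ and $2N^2$, the run has length $O(N^2)$.

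Suppose instead that $(2,1)\notin\mathcal{T}$. Then every chosen move has $p=1$. Let $x$ enter the lighter set and let the elements of $Y$ leave it. In a quiet move, no $x'\in Y$ is small. Otherwise $x'$ would remain small, so $x'<D-2\delta$, and omitting $x'$ would give a shorter allowed move with transfer $\delta+x'\in(0,D)$.

Small elements therefore never leave the lighter set during the run, and $x$ is small in at most $N$ moves. In those moves $Y$ is empty, since its elements would be smaller than $x$. In all other moves $Y$ is nonempty, since $x\geq D$. Consider the sum of $2N-\operatorname{rank}(x')$ over the elements $x'$ of the lighter set that are not small. It is unchanged when $Y$ is empty and decreases when $\abs{Y}=1$. When $\abs{Y}\geq2$, it loses at least $2N$ and gains less than $2N$. It lies between $0$ and $2N^2$, so again the run has length $O(N^2)$.
\end{proof}
\end{theorem}

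\section{Conclusion}\label{sec:disc}
A locally 2-optimal partition of arbitrary real numbers can be found with two sorts and linear additional work. This lowers the quadratic bound of \cite{gg2} to $O(N\log N)$, which is optimal for algebraic computation trees. Because the algorithm never worsens its starting partition, it can follow a heuristic such as set differencing at no extra asymptotic cost. Allowing a third element to move makes the problem PLS-complete. Thus $k=2$ is the largest value for which local optimality can be guaranteed in polynomial time, unless every problem in PLS can be solved in polynomial time.

\end{document}
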